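# Near-Optimal Metric Differential Privacy in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On an $n$-point metric space, the mechanism of least loss under $\epsilon$-metric differential privacy (mDP) solves a linear program with $\Theta(n^3)$ constraints. Imola et al. [2022] shrink this program to nearly quadratic size, but the loss of their mechanism can exceed the optimum by an unbounded factor.

We give a deterministic algorithm that, on every finite metric space, outputs an $\epsilon$-mDP mechanism whose loss is within a factor $1+\eta$ of the optimum for the same $\epsilon$. It uses $n^{\omega+o(1)}$ time and $n^2$ memory, up to factors polynomial in $1/\eta$, $\log n$ and the logarithm of the range of distances. Here $\omega$ is the matrix multiplication exponent. The algorithm also solves the problem for arbitrary priors and bounded costs, up to a small additive error. We show that any truly subcubic approximation scheme for that version gives truly subcubic triangle detection.

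## 1 INTRODUCTION

Differential privacy [Dwork et al., 2006] limits what a randomized output reveals about its input. Its metric variant [Chatzikokolakis et al., 2013] lets this limit depend on the distance between two inputs. It is used to release locations [Andrés et al., 2013] and words [Feyisetan et al., 2020].

The best mDP mechanism on $n$ points is given by a linear program (LP) with $O(n^2)$ variables and $O(n^3)$ constraints [Bordenabe et al., 2014]. The main theorems of Imola et al. [2022] obtain a private mechanism, ConstOPTMech, from an LP with $O(nr_{\rm NN})$ variables and $O(n^2r_{\rm NN})$ constraints, where $r_{\rm NN}$ is a number of nearest neighbors. Those theorems do not bound the loss, and the smaller LP must still be solved. We bound both the loss and the total running time. Our contributions are these:

(a) We compute an $\epsilon$-mDP mechanism whose worst-case expected distance is at most $1+\eta$ times the optimum, in essentially the time of one $n\times n$ matrix product (Theorem 1, Section 3). The metric is arbitrary and the privacy budget is not relaxed. Since $\omega\le 9/4$ [OpenAI, 2026; see also Li, 2026], the time is $n^{9/4+o(1)}$ when $\eta$ is fixed and the distances, scaled by $\epsilon$, lie in a polynomial range.

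(b) We obtain an additive guarantee in the same time for arbitrary priors and bounded cost matrices (Theorem 2). This covers the objective of Bordenabe et al. [2014].

(c) We obtain a loss lower bound that is tight within $1+\eta$ on every instance. We also reduce triangle detection to the problem in (b), which is evidence that fast matrix multiplication is needed (Section 4).

The results are asymptotic. The polynomial factors have high degree, and we make no claim about practical speed.

**Related Work in Metric DP.** The closest works are Imola et al. [2022] and Bordenabe et al. [2014]. The latter keep only the constraints along a spanner. A 3-spanner leaves $O(n^{2.5})$ constraints and costs a factor 3 in the budget. Later methods use Benders decomposition [Qiu, 2024], anchors or surrogate coefficients under a probabilistic relaxation of mDP [Liu and Qiu, 2025, Oluwole et al., 2026], and extension from a coarse domain [Qiu, 2026, Liu and Qiu, 2026]. Boedihardjo et al. [2024] relate the optimal accuracy to the multiscale geometry of the space. We know of no earlier subcubic algorithm that guarantees even a constant factor of the optimum, at the same $\epsilon$, on all finite metrics.

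**Related Work in Optimization.** Our outer loop adapts the mixed packing and covering algorithm of Young [2001]. The covers come from ball growing [Awerbuch and Peleg, 1990, Linial and Saks, 1993], and gluing by partitions of unity is standard in Lipschitz extension [Lee and Naor, 2005]. Lemma 3 is a batched form of boosting for transshipment [Sherman, 2017, Becker et al., 2021, Zuzic, 2021], with a coarse solver built from covers in the spirit of Rozhoň et al. [2022]. Lemma 4 approximates the envelope of McShane [1934] by scaling, much as Rozhoň et al. [2023] smooth approximate distances. Liu [2024] uses matrix products for both algorithms and hardness in approximate matching and vertex cover. What is new here is the relaxation of the mDP program, its solution for all outputs at once, and its rounding to an exactly private mechanism.

## 2 TECHNICAL PRELIMINARIES

Let $(\mathcal W,d_{\mathcal W})$ have $n\ge2$ points and put $d=\epsilon\,d_{\mathcal W}$. Fix $\Delta\ge\max\{n,16\}$ such that $1/\Delta\le d(u,s)\le\Delta$ for all $u\ne s$. Write $\ell=\ln\Delta$ and $k=\lfloor\log_2n\rfloor+1$. Lipschitz constants $\operatorname{Lip}(\cdot)$ refer to $d$.

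### 2.1 PRIVACY AND LOSS

**Definition 1.** A nonnegative function $f$ is *$a$-smooth* if $f(s)\le e^{a\,d(u,s)}f(u)$ for all $u,s$. A matrix is $a$-smooth if each column is. It is *$a$-private* if, in addition, each row sums to 1.

A mechanism with transition probabilities $M_{uv}$ satisfies $\epsilon$-mDP exactly when $M$ is 1-private. Sums of $a$-smooth functions are $a$-smooth. A product or quotient of an $a$-smooth and a $b$-smooth function is $(a+b)$-smooth.

**The Optimal Mechanism.** Take costs $0\le c_{uv}\le\max\{1,d(u,v)\}$ and a nonempty set $\Pi$ of at most $n$ priors on $\mathcal W$. For a nonnegative matrix $M$, define

$$\mathcal L(M)=\max_{\pi\in\Pi}\sum_{u,v}\pi_uc_{uv}M_{uv}.$$

Let OPT be the least loss of a 1-private matrix, and let $M^*$ attain it. The *distance loss* is the case where $c=d$ and $\Pi$ consists of the point masses. It equals $\epsilon$ times the loss of Imola et al., so approximation ratios agree.

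**Model of Computation.** Arithmetic, comparison, $\exp$ and $\ln$ on reals have unit cost. We write poly for a fixed polynomial in $\ell$ and the inverse accuracy parameter. A procedure is *fast* if it is deterministic and uses

- poly products of $n\times n$ integer matrices with poly-bit entries, and
- $n^2\cdot\mathrm{poly}$ other operations.

It therefore takes $n^{\omega+o(1)}\cdot\mathrm{poly}$ time and $n^2\cdot\mathrm{poly}$ memory.

## 3 ACHIEVING UTILITY AND SCALABILITY

We replace the LP by a packing and covering problem over small clusters, solve that problem, and round the solution. Appendix A contains the subroutines and Appendix B the remaining proofs.

### 3.1 THE COST OF NORMALIZATION

Dividing an $a$-smooth matrix by its row sums gives a $2a$-private matrix. For this reason ConstOPTMech starts from a $\frac12$-smooth matrix.

Two points at distance $d=t$ show what this can cost. Normalization preserves cross ratios, so the result $H$ satisfies $H_{12}H_{21}\ge e^{-t}H_{11}H_{22}$. Its distance loss is then at least $t/(1+e^{t/2})$. Randomized response achieves $t/(1+e^t)$. The ratio is unbounded, whatever parameters ConstOPTMech uses.

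To avoid this cost, the row sums must have a small Lipschitz constant. It is not enough that they be close to 1, because two inputs may be much closer to each other than the error. We therefore constrain the slopes of the row sums directly.

### 3.2 A PACKING AND COVERING RELAXATION

**Lemma 1.** *For any $r>0$, one can compute in $O(kn^2)$ operations an indexed family $\mathcal C$ of at most $n$ clusters $C\subseteq\mathcal W$, centers $z_C\in C$, and functions $\phi_C:\mathcal W\to[0,1]$ such that:*

1. *$\mathcal C$ splits into $k$ classes of disjoint clusters, and $d(u,z_C)\le4kr$ for $u\in C$;*
2. *$\sum_C\phi_C=1$, and if $\phi_C(u)>0$ and $d(u,s)\le r$, then $s\in C$;*
3. *$\sum_C|\phi_C(u)-\phi_C(s)|\le(4k/r)\,d(u,s)$.*

Fix an accuracy $0<\theta\le1/(840\ell)$ and a loss target $L\ge\theta$. Set

$$r=\frac{\theta}{4k},\qquad \Gamma=\frac{4k}{r},\qquad \delta=\frac{\theta^2}{80k\Gamma^2},\qquad p=\Big\lceil\frac{6\ln n}{\delta}\Big\rceil .$$

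Take the cover of Lemma 1. Its clusters have radius at most $\theta$. For each cluster define the convex cone

$$K_C=\{f\in\mathbb R^C:\ \operatorname{Lip}(f)\le e^\theta f(z_C)\}.$$

Call $f\in K_C$ *normalized* if $f(z_C)=1$. The *tests* on $K_C$ are the linear functionals

$$f\mapsto f(s)\quad(s\in C),\qquad \chi_{us}(f)=f(z_C)+\frac{f(s)-f(u)}{4d(u,s)}\quad(u\ne s\in C).$$

Every test of a normalized $f$ lies in $[\frac12,\frac32]$. Thus $\chi_{us}$ turns a signed constraint on slopes into a packing constraint.

A *system* $F$ consists of one *block* $F^C_v=(F^C_{uv})_{u\in C}\in K_C$ for each cluster $C$ and output $v$. Its masses and its soft envelope are

$$S_C=\sum_vF^C_{z_Cv},\qquad E_{uv}=\Big(\sum_C\sum_{s\in C}\big(e^{-d(u,s)}F^C_{sv}\big)^p\Big)^{1/p}.$$

Its *loads* are the numbers

$$y_u=\sum_vE_{uv},\qquad y_\pi=\frac1L\sum_{u,v}\pi_uc_{uv}E_{uv},\qquad y_{Cus}=\sum_v\chi_{us}(F^C_v).\tag{1}$$

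We call $F$ *feasible* if every mass is at least 1 and every load is at most $1+8\delta$.

**Proposition 1.** *A fast procedure either returns a feasible system or correctly reports that $\mathrm{OPT}>L$. The entries of a returned system lie in $[\delta\theta/(2n\Delta),\,2]$.*

The relaxation does not require overlapping clusters to agree. However, they all lie below $E$ and have nearly the same row sums as $E$. So they nearly agree on most of the probability mass, which suffices to glue them.

**Proposition 2.** *From such a system, a fast procedure computes a positive $(1+7\theta)$-private matrix $N$ with $\mathcal L(N)\le(1+\theta)L$.*

To remove the excess $7\theta$, we mix $N$ with a more private mechanism that dominates $N/15$ entrywise.

**Proposition 3.** *From any positive $(1+7\theta)$-private $N$, one can compute in $O(n^2)$ operations a 1-private $M$ with $\mathcal L(M)\le\mathcal L(N)+5040\,\theta\ell^2$.*

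These steps give an additive error, but OPT can be exponentially small. In that case the space splits into tiny, well-separated groups, and a direct construction applies. For $\eta\in(0,1]$, put $\ell'=2+2\ln(10n/\eta)$ and $\nu=\eta/(200\ell')$.

**Proposition 4.** *For the distance loss, if $\mathrm{OPT}<\nu$, a fast procedure computes a 1-private matrix of loss at most $(1+\eta)\mathrm{OPT}$.*

### 3.3 THE MECHANISM

> **Algorithm 1: Mechanism NearOPTMech**
>
> **Data:** Space $\mathcal W$, scaled metric $d$, accuracy $\eta$.
> **Result:** A transition matrix.
>
> 1. Set $\xi=\eta\nu/2$.
> 2. Set $\theta=\xi/(5100\ell^2)$. Run Proposition 1 for $L=\theta,2\theta,\dots$ until it returns a system.
> 3. Apply Propositions 2 and 3 to obtain $M$.
> 4. If $\mathcal L(M)\ge\nu$, return $M$. Otherwise return the matrix of Proposition 4.

**Theorem 1.** *For every finite metric space, every $\epsilon>0$ and every $\eta\in(0,1]$, Algorithm 1 returns an $\epsilon$-mDP mechanism with distance loss at most $(1+\eta)\mathrm{OPT}$. It is deterministic and uses $n^{\omega+o(1)}\,\mathrm{poly}(\log\Delta,1/\eta)$ time and $n^2\,\mathrm{poly}(\log\Delta,1/\eta)$ memory.*

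**Theorem 2.** *For any costs and priors as in Section 2.1 and any $\xi\in(0,1]$, steps 2 and 3 form a fast procedure. They give an $\epsilon$-mDP mechanism with*

$$L-\theta\le\mathrm{OPT}\le\mathcal L(M)\le L-\theta+\xi .$$

Table 1 compares the guarantees. Already with the published bound $\omega<2.372$ [Alman et al., 2025], the exponent of our total running time is below that of the size bound for the 3-spanner LP.

| Method | Cost | Distance loss under $\epsilon$-mDP |
|---|---|---|
| Optimal LP | solve an LP with $O(n^3)$ non-zeros | OPT |
| 3-spanner LP | solve an LP with $O(n^{2.5})$ non-zeros | at most the optimum for budget $\epsilon/3$ |
| ConstOPTMech | solve an LP with $O(n^2r_{\rm NN})$ non-zeros | unbounded ratio to OPT |
| Theorem 1 | $n^{\omega+o(1)}$ total time, $n^{2+o(1)}$ memory | at most $(1+\eta)\mathrm{OPT}$ |

Table 1: Worst-case guarantees for fixed $\eta$ and $\Delta=n^{O(1)}$.

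## 4 LOWER BOUNDS

Imola et al. prove a packing lower bound on the loss and report a large gap between it and the optimum in their experiments. Dividing the loss in Theorem 1 by $1+\eta$ gives a bound without such a gap.

**Corollary 1.** *For the distance loss, a fast procedure computes a number in $[\mathrm{OPT}/(1+\eta),\,\mathrm{OPT}]$.*

We turn to running time. A private matrix satisfies one inequality for each triple of points. In a suitable instance, these inequalities certify that most edges of a graph form no triangle together.

**Theorem 3.** *Triangle detection in a tripartite graph with $m$ vertices per part reduces to finding one 1-private matrix of loss at most $\mathrm{OPT}+\xi$. The instance has $n=3m+1$ points, $\Delta=O(n)$, one prior, and costs in $[0,1]$. The reduction takes $O(m^2+\xi m^3)$ operations and multiplies no matrices.*

Suppose an algorithm achieved the guarantee of Theorem 2 in time $O(n^{3-a}\xi^{-b})$, with $0<a\le1$ and $b\ge0$. Taking $\xi=n^{-a/(b+1)}$ would detect triangles in time $O(n^{3-a/(b+1)})$. This in turn gives truly subcubic Boolean matrix multiplication [Vassilevska Williams and Williams, 2018]. The best combinatorial bound we know for either problem is $n^3/2^{\Omega(\sqrt{\log n})}$ [Cui et al., 2026]. Theorem 3 concerns general costs, and we do not claim it for the distance loss.

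## 5 CONCLUSION

A nearly optimal mDP mechanism can be computed on any finite metric space in far less time than it takes to list the privacy constraints, with no increase in the budget. It remains open whether near-quadratic time is possible for the distance loss, and whether the dependence on $1/\eta$ can be made small enough for practical use.

## A COVERS AND BATCHED SUBROUTINES

*Proof of Lemma 1.* We partition $\mathcal W$ into *cores* in stages. At the start of a stage, let $U$ be the set of points not yet in a core. While $U$ is nonempty, pick $z\in U$ and let $U_i=\{u\in U:d(u,z)\le4ri\}$. Take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$. Then $|U_i|\ge2^i$, so $i\le k-1$. Make $U_i$ a core with center $z$, and remove $U_{i+1}$ from $U$.

Each stage places at least half of its points in cores, so $k$ stages suffice. Cores of one stage are more than $4r$ apart. Finding a core costs $O(kn)$, and all point-to-core distances cost $O(n^2)$.

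For a core $A$, let $C=\{u:d(u,A)\le2r\}$ and $\psi_C(u)=\max\{0,1-d(u,A)/r\}$. Set $\phi_C=\psi_C/\sum_{C'}\psi_{C'}$. Properties 1 and 2 follow. The vector $\psi(u)$ has at most $k$ nonzero entries, so $\|\psi(u)-\psi(s)\|_1\le2k\,d(u,s)/r$. Since $\|\psi(u)\|_1\ge1$, normalization at most doubles this distance. This gives property 3. ∎

**Lemma 2.** *Let $b\ge\log_2n$ be an integer. Let $A,B,h$ be $n\times n$ matrices with entries in $[-2^b,2^b]$, such that $|B_{us}(h_{sv}-h_{uv})|\le b$ whenever $A_{us}\ne0$. Then all $n^2$ sums*

$$\sum_sA_{us}\exp\big(B_{us}(h_{sv}-h_{uv})\big)$$

*can be computed to within $2^{-b}$ by a procedure that is fast when $b\le\mathrm{poly}$.*

*Proof.* Truncating the exponential series at degree $20b$ changes a sum by at most $2^{2b}e^b(e/20)^{20b}\le2^{-b-1}$. The truncated sum is

$$\sum_{i+j\le20b}\frac{(-h_{uv})^j}{i!\,j!}\sum_s\big(A_{us}B_{us}^{\,i+j}\big)h_{sv}^{\,i}.$$

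This requires $O(b^2)$ matrix products. All factors have magnitude $2^{O(b^2)}$, so rounding them to $O(b^2)$ binary places keeps the further error below $2^{-b-1}$. ∎

For a cluster $C$, call $x\in\mathbb R^C$ *admissible* if $x(z_C)=0$ and $\operatorname{Lip}(x)\le1$. Define the seminorm $\|g\|_*=\max\{\langle g,x\rangle:x\text{ admissible}\}$.

**Lemma 3.** *Given $g_{Cv}\in\mathbb R^C$ for all $C\in\mathcal C$ and $v\in\mathcal W$, a fast procedure finds admissible $x_{Cv}$ with $\langle g_{Cv},x_{Cv}\rangle\ge(1-\delta)\|g_{Cv}\|_*$.*

*Proof.* We first treat one vector $g$. Changing $g(z_C)$ has no effect, so assume its entries sum to zero.

*A coarse solver.* Let $r_j=2^{-j}\Delta$, and let $J=O(\ell)$ be least with $4kr_J<1/\Delta$. For $1\le j\le J$, apply Lemma 1 to the space $C$ with radius $r_j$, obtaining $\mathcal C_j$. Let $\mathcal C_0=\{C\}$, with center $z_C$ and weight function 1. The clusters of $\mathcal C_J$ are singletons. Telescoping gives, for admissible $x$,

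$$x=\sum_{j<J}\ \sum_{A\in\mathcal C_j,\,A'\in\mathcal C_{j+1}}\big(x(z_{A'})-x(z_A)\big)\phi_A\phi_{A'} .$$

If $\phi_A\phi_{A'}\not\equiv0$, then $d(z_A,z_{A'})\le6kr_j$. Hence $\|g\|_*\le6k\langle g,h_0\rangle$, where

$$h_0=\sum_{j,A,A'}r_j\operatorname{sgn}\langle g,\phi_A\phi_{A'}\rangle\,\phi_A\phi_{A'} .$$

By property 3, level $j$ contributes at most $r_j(4k/r_j+4k/r_{j+1})=12k$ to $\operatorname{Lip}(h_0)$. So $h=(h_0-h_0(z_C))/(12kJ)$ is admissible, and $\langle g,h\rangle\ge\|g\|_*/\Lambda$ with $\Lambda=72k^2J$. Once the covers are built, this costs $O(|C|k^2J)$ per vector.

*Boosting.* Let $\tau_0$ be the coarse value for $g$. If $\tau_0=0$, return 0. Otherwise run the trial below for each $\tau=i\delta\tau_0/2$ with $1\le i\le\lceil2\Lambda/\delta\rceil$, and keep the best result. Put $\beta=\delta/(8\Lambda)$ and

$$\Phi(x)=\ln\sum_{u\ne s\in C}\exp\frac{x(s)-x(u)}{d(u,s)}\ \ge\ \operatorname{Lip}(x).$$

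Along an admissible direction, the first two derivatives of $\Phi$ are a mean and a variance of numbers in $[-1,1]$. Thus $\|\nabla\Phi\|_*\le1$, and the second derivative is at most 1.

Start at $x=0$ and repeat the following $T=\lceil(4\ln n+2)/\beta^2\rceil$ times. Compute $w$ with $\|w-\nabla\Phi(x)\|_*\le\beta$, let $h$ be the coarse solution for $g/\tau-w$, and replace $x$ by $x+\beta h$. Finally output the admissible vector $x/\tilde\Phi$, where $\Phi(x)\le\tilde\Phi\le\Phi(x)+1$.

Some trial has $(1-\delta)\|g\|_*\le\tau\le(1-\delta/2)\|g\|_*$. In that trial $\|g/\tau-w\|_*\ge\delta/2-\beta\ge\delta/4$. Therefore $\langle g/\tau-\nabla\Phi(x),h\rangle\ge2\beta-\beta=\beta$. Each step raises $\langle g/\tau,x\rangle-\Phi(x)$ by at least $\beta^2/2$. This quantity starts above $-2\ln n$, so it ends at 1 or more. The output then has value at least $\tau$.

*Batching.* Within one class of disjoint clusters, store the current vectors $x_{Cv}$ in column $v$ of a single matrix. We have

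$$\partial_u\Phi=e^{-\Phi}\sum_{s\in C\setminus\{u\}}\frac{e^{(x(u)-x(s))/d(u,s)}-e^{(x(s)-x(u))/d(u,s)}}{d(u,s)} .$$

Both this sum and $e^\Phi\ge1$ are obtained from Lemma 2, with block-diagonal $A$ and $B_{us}=\pm1/d(u,s)$ off the diagonal. In every trial the exponents are at most $T\beta\le\mathrm{poly}$ in absolute value. Since $\|\cdot\|_*\le n\Delta\|\cdot\|_\infty$, a polynomial $b$ gives the required accuracy. Repeat for each of the $k$ classes. ∎

For a matrix $x$, let $x^{(a)}_{uv}=\max_s(x_{sv}-a\,d(u,s))$. This is the least matrix above $x$ with $a$-Lipschitz columns.

**Lemma 4.** *Let $1\le a\le2$ and $|x_{uv}|\le R$, where $1\le R\le\mathrm{poly}$. A fast procedure finds $h$ with $(a+\theta)$-Lipschitz columns and $x\le h\le x^{(a)}$.*

*Proof.* Let $R_j=2^{1-j}R$, and let $J$ be least with $R_J\le\theta/(2\Delta)$. Put $\sigma=\theta/(2J)$ and $a_j=a+j\sigma$. Starting from $h=x$ at $j=0$, we maintain

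$$x\le h\le x^{(a)},\qquad h_{sv}-h_{uv}\le a_jd(u,s)+R_j .\tag{2}$$

In the maximum defining $h^{(a_{j+1})}_{uv}$, a point with $d(u,s)>R_j/\sigma$ does worse than $s=u$. For the other points, $|h_{sv}-h_{uv}|\le4R_j/\sigma$. With $\beta=8\ln n/R_j$, the number

$$h_{uv}+\frac1\beta\ln\sum_{s:\,d(u,s)\le R_j/\sigma}e^{-\beta a_{j+1}d(u,s)}\,e^{\beta(h_{sv}-h_{uv})}$$

exceeds $h^{(a_{j+1})}_{uv}$ by between 0 and $R_j/8$. The sum is at least 1, and $\beta|h_{sv}-h_{uv}|\le32\ln n/\sigma$ in each term. So Lemma 2 evaluates this number to within $R_j/8$. Subtracting $R_j/4$ gives $\hat h$ with

$$h^{(a_{j+1})}-R_j/2\le\hat h\le h^{(a_{j+1})}\le x^{(a)} .$$

Replace $h$ by $\max\{h,\hat h\}$. The new matrix lies at most $R_{j+1}$ below a matrix with $a_{j+1}$-Lipschitz columns, so (2) holds for $j+1$. At $j=J$ we have $R_J\le\theta d(u,s)/2$ for $u\ne s$, which proves the claim. ∎

## B OMITTED PROOFS

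### Proof of Proposition 1

Let $P(F)$ be the $\ell_p$ norm of the vector of loads, and put

$$Q(F)=\Big(\sum_CS_C^{-p}\Big)^{-1/p},\qquad q_C=\frac{\partial Q}{\partial S_C}=\Big(\frac{Q}{S_C}\Big)^{p+1}.$$

The loads are nonnegative, convex and positively homogeneous on systems, so $P$ is too. The numbers $(Q/S_C)^p$ sum to 1. By convexity of $t^{1+1/p}$,

$$e^{-\delta}\le n^{-1/p}\le\sum_Cq_C\le1.\tag{3}$$

There are at most $2n+kn^2\le n^4$ loads, and $E_{uv}$ has at most $n^2$ terms. Replacing both norms by maxima therefore changes $P$ by a factor at most $n^{6/p}\le e^\delta$.

Let $g_{Cv}$ be the gradient of $P$ in the block $F^C_v$. Define the *price* $\rho_{Cv}$ as the minimum of $\langle g_{Cv},f\rangle$ over normalized $f\in K_C$. With

$$w_{uv}=(y_u/P)^{p-1}+\frac{c_{uv}}L\sum_\pi(y_\pi/P)^{p-1}\pi_u,$$

the chain rule gives

$$\langle g_{Cv},f\rangle=\sum_{s\in C}(F^C_{sv})^{p-1}\Big(\sum_{u\in\mathcal W}e^{-pd(u,s)}w_{uv}E_{uv}^{1-p}\Big)f(s)+\sum_{u\ne s\in C}\Big(\frac{y_{Cus}}P\Big)^{p-1}\chi_{us}(f).\tag{4}$$

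This is a nonnegative combination of tests.

**The procedure.** Set

$$m_0=\frac{\delta\theta}{2n\Delta},\quad \alpha=\frac{\delta}{12(p+1)},\quad T_0=\frac{\ln(2/m_0)}{\ln(1+\alpha)},\quad T=\Big\lceil\frac{6T_0}\delta\Big((p+1)\ln\frac1{m_0}+1\Big)\Big\rceil .$$

Start with every entry equal to $m_0$. Then $P\le e^\delta n\Delta m_0/\theta\le\delta$ and $m_0\le Q<1$. While $Q<1$, perform the following round.

1. For each block, find a normalized $f_{Cv}\in K_C$ and a number $\tilde\rho_{Cv}$ with
$$\langle g_{Cv},f_{Cv}\rangle\le\tilde\rho_{Cv}\le e^{2\delta}\rho_{Cv}.\tag{5}$$
2. Simultaneously, for each block with $\tilde\rho_{Cv}\le e^{5\delta}q_C$, add $\alpha F^C_{z_Cv}f_{Cv}$ to $F^C_v$.

Return $F$ once $Q\ge1$. If $Q<1$ after $T$ rounds, report $\mathrm{OPT}>L$.

**A returned system is feasible.** Along the segment traversed in one round, each test of each block grows by a factor in $[1,1+3\alpha]$. The same follows for $E$, the loads, the masses, $P$ and $Q$. So each coefficient in (4) grows by a factor at most $(1+3\alpha)^{2p}\le e^{\delta/2}$. Each $q_C$ shrinks by a factor at most $(1+3\alpha)^{p+1}\le e^{\delta/4}$.

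Let $I=\sum\alpha F^C_{z_Cv}q_C$, summed over the updated blocks and evaluated at the start of the round. Integrating along the segment, $P$ rises by at most $e^{5.5\delta}I$ and $Q$ rises by at least $e^{-\delta/4}I$. Hence at all times

$$P\le\delta+e^{6\delta}Q\le\delta+e^{6\delta}(1+3\alpha)\le1+8\delta .$$

On return, $S_C\ge Q\ge1$, so $F$ is feasible. Also $m_0\le F^C_{uv}\le E_{uv}\le2$ throughout. Each update multiplies $F^C_{z_Cv}$ by $1+\alpha$, so no block is updated more than $T_0$ times.

**The procedure succeeds if $\mathrm{OPT}\le L$.** Let $F^*$ consist of the restrictions of the columns of $M^*$ to the clusters. A 1-smooth $f$ satisfies, on $C$,

$$|f(u)-f(s)|\le\max\{f(u),f(s)\}\,d(u,s)\le e^\theta f(z_C)\,d(u,s).$$

So $F^*$ is a system. With maxima in place of norms, its envelope is $M^*$ and its loads are at most 1. Thus $P(F^*)\le e^\delta$.

Write $m^*_{Cv}=M^*_{z_Cv}$. Convexity and homogeneity give, in every round,

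$$\sum_{C,v}m^*_{Cv}\rho_{Cv}\le\langle\nabla P(F),F^*\rangle\le P(F^*)\le e^\delta .$$

A block that is not updated has $\rho_{Cv}>e^{3\delta}q_C$. Such blocks contribute at most $e^{-2\delta}$ to $\sum_{C,v}m^*_{Cv}q_C=\sum_Cq_C$. By (3),

$$\sum_{(C,v)\text{ updated}}m^*_{Cv}q_C\ge e^{-\delta}-e^{-2\delta}\ge\delta/2.\tag{6}$$

Group the rounds into phases by the value of $\lfloor(p+1)\ln Q\rfloor$ at their start. There are at most $(p+1)\ln(1/m_0)+1$ phases. Masses never decrease, so within a phase $q_C\le e\,q^0_C$, where $q^0_C$ is the value in its first round. Summing (6) over a phase of $t$ rounds gives

$$t\delta/2\le eT_0\sum_{C,v}m^*_{Cv}q_C^0\le eT_0 .$$

Hence at most $T$ rounds begin with $Q<1$.

**Step 1 is fast.** Let $D_{us}=e^{-pd(u,s)}$. The matrix $(E_{uv}^p)$ is the product of $D$ with $(\sum_{C\ni s}(F^C_{sv})^p)_{s,v}$. The inner sums in (4) form the product of $D$ with $(w_{uv}E_{uv}^{1-p})$.

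The matrix $D$ has entries in $[0,1]$ and unit diagonal. The entries of both other factors lie between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$. Rounding to poly bits therefore gives both products with any desired relative error $2^{-\mathrm{poly}}$. We can thus compute each coefficient in (4) from above, within a factor $e^\delta$. Call the resulting functional $\tilde g_{Cv}$. The second sum in (4) does not depend on $v$, so it is assembled only once per cluster.

The normalized elements of $K_C$ are exactly $\mathbf 1-e^\theta x$ with $x$ admissible. The minimum of $\tilde g=\tilde g_{Cv}$ over them is

$$\rho'=\langle\tilde g,\mathbf 1\rangle-e^\theta\|\tilde g\|_*\le e^\delta\rho_{Cv}.$$

Tests equal 1 at $\mathbf 1$ and are at least $\frac12$ on normalized elements. Therefore $\rho'\ge\frac12\langle\tilde g,\mathbf 1\rangle$, and so $e^\theta\|\tilde g\|_*\le\rho'$. Lemma 3 now gives a normalized $f_{Cv}$ with $\langle\tilde g,f_{Cv}\rangle\le(1+\delta)\rho'$. Taking $\tilde\rho_{Cv}=\langle\tilde g,f_{Cv}\rangle$ yields (5). Since $T\le\mathrm{poly}$, the whole procedure is fast. ∎

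### Proof of Proposition 2

Let $Z^C_u=\sum_vF^C_{uv}$. The loads $y_{Cus}$ and the bound $S_C\ge1$ give

$$|Z^C_s-Z^C_u|\le32\delta\,d(u,s)\qquad(u,s\in C).\tag{7}$$

In particular $Z^C_u\ge1-32\delta\theta\ge1-\delta$. For $u\in C$ we have $F^C_{uv}\le E_{uv}$, and the load $y_u$ gives

$$\sum_v(E_{uv}-F^C_{uv})\le9\delta.\tag{8}$$

Put $\gamma=\theta/\Gamma$. Call $(u,v)$ *good* if $F^C_{uv}\ge(1-\gamma)E_{uv}$ for every $C\ni u$, and *bad* otherwise. At most $k$ clusters contain $u$, so (8) implies

$$\sum_{v:\,(u,v)\text{ bad}}E_{uv}\le9k\delta/\gamma.\tag{9}$$

**Gluing.** Define $G_{uv}=\sum_C\phi_C(u)F^C_{uv}$. By the definition of $E$,

$$e^{-d(u,s)}G_{sv}\le E_{uv}\quad\text{for all }u,s,v.\tag{10}$$

Write $t=d(u,s)$, and first suppose $t\le r$. Every cluster with $\phi_C(u)+\phi_C(s)>0$ contains both points. Summing over these clusters,

$$G_{sv}-G_{uv}=\sum_C\phi_C(s)(F^C_{sv}-F^C_{uv})+\sum_C(\phi_C(s)-\phi_C(u))(F^C_{uv}-E_{uv}).\tag{11}$$

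For $f\in K_C$ we have $|f(s)-f(u)|\le\frac{e^\theta}{1-\theta e^\theta}f(u)\,t\le(1+3\theta)f(u)\,t$. Together with property 3 of Lemma 1, this gives

$$|G_{sv}-G_{uv}|\le\begin{cases}(2+\Gamma)\,tE_{uv}&\text{always},\\(1+4\theta)\,tE_{uv}&\text{if }(u,v)\text{ is good}.\end{cases}\tag{12}$$

Let $(u,v)$ be good, so that $E_{uv}\le G_{uv}/(1-\gamma)$. If $t\le r$, then (12) gives $G_{sv}\le e^{(1+5\theta)t}G_{uv}$. If $t>r$, then (10) gives $G_{sv}\le e^{t+2\gamma}G_{uv}$, which implies the same bound because $2\gamma\le\theta r$.

Consequently $(\ln G)^{(1+5\theta)}$ equals $\ln G$ at good entries. By (10) it is at most $\ln E$ everywhere. Apply Lemma 4 to $\ln G$ and exponentiate. We obtain a $(1+6\theta)$-smooth matrix $H$ with

$$G\le H\le E,\qquad H_{uv}=G_{uv}\text{ at good entries}.$$

**Row sums.** The sums $Z_u=\sum_vH_{uv}$ lie in $[1-\delta,1+8\delta]$. For $t>r$, this gives $|Z_s-Z_u|\le9\Gamma\delta t$.

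Now let $t\le r$. Sum (11) over $v$ and use (7) and (8). The row sums of $G$ at $u$ and $s$ differ by at most $(32+9\Gamma)\delta t$.

It remains to bound the contribution of $H-G$. Output $v$ contributes nothing if both $(u,v)$ and $(s,v)$ are good. Otherwise choose $x\in\{u,s\}$ with $(x,v)$ bad. Smoothness gives $|H_{sv}-H_{uv}|\le(e^{2t}-1)H_{xv}\le3tE_{xv}$. By (12), applied at $x$, this output contributes at most $(5+\Gamma)tE_{xv}\le2\Gamma tE_{xv}$. Using (9) at both points,

$$|Z_s-Z_u|\le\Big(32+9\Gamma+\frac{36k\Gamma^2}{\theta}\Big)\delta t\le\frac{40k\Gamma^2}{\theta}\,\delta t=\frac{\theta t}2 .$$

This bound therefore holds for all $t$. Since $Z\ge\frac12$, the function $Z$ is $\theta$-smooth. So $N_{uv}=H_{uv}/Z_u$ is positive and $(1+7\theta)$-private. The loads $y_\pi$ give $\mathcal L(N)\le\frac{1+8\delta}{1-\delta}L\le(1+\theta)L$. ∎

### Proof of Proposition 3

Let $B_{uv}\propto e^{-d(u,v)/4}$ be the exponential mechanism [McSherry and Talwar, 2007]. It is $\frac12$-private. Its normalizers are at least 1, so the entropy of row $u$ is at least $\frac14\sum_vB_{uv}d(u,v)$. That entropy is at most $\ln n$. Hence

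$$\mathrm{OPT}\le\mathcal L(B)\le1+4\ln n\le5\ell.\tag{13}$$

Put $\sigma=1/(4\ell)$ and $\lambda=840\,\theta\ell\le1$, so that $7\theta=\lambda\sigma/30$. Let $A_{uv}=N_{uv}^{1-\sigma}$ and $Y_u=\sum_vA_{uv}$. Both are $(1-\sigma/2)$-smooth.

For $x\in[0,1]$ we have $x\le x^{1-\sigma}\le e(x+\Delta^{-4})$, as one sees by separating the cases $x\ge\Delta^{-4}$ and $x<\Delta^{-4}$. Therefore $A\ge N$, $Y\le3$, and $\mathcal L(A)\le3\mathcal L(N)+1$.

It follows that $\operatorname{Lip}(Y)\le3$. The function $1-Y/15$ is at least $\frac45$, so it is $\frac14$-smooth. Thus

$$N'_{uv}=\frac{A_{uv}}{15}+\Big(1-\frac{Y_u}{15}\Big)B_{uv}$$

is $(1-\sigma/2)$-private. It satisfies $N'\ge N/15$ and $\mathcal L(N')\le\mathcal L(N)+6\ell$.

Set $M=(1-\lambda)N+\lambda N'$. Its loss is at most $\mathcal L(N)+6\lambda\ell$, as claimed. To check privacy, fix $u,s,v$ and put $t=d(u,s)$ and $w=\lambda N'_{uv}/M_{uv}\in[\lambda/15,1]$. By convexity of the exponential,

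$$\frac{M_{sv}}{M_{uv}}\ge(1-w)e^{-(1+7\theta)t}+we^{-(1-\sigma/2)t}\ge e^{-(1+7\theta-w\sigma/2)t}\ge e^{-t}.\qquad∎$$

### Proof of Proposition 4

Note that $\nu\le\eta/1500$. If $d(u,s)=t$, then

$$\mathrm{OPT}\ge\sum_vM^*_{sv}d(s,v)\ge e^{-t}\sum_vM^*_{uv}d(s,v)\ge e^{-t}(t-\mathrm{OPT}).$$

So $t\le1$ implies $t\le(1+e)\mathrm{OPT}<4\nu$. Hence $d\le1$ is an equivalence relation, and its classes have diameter below $4\nu$.

Choose a representative $z$ in each class $W_z$. Let $\mu$ range over distributions on $W_z$ and $z'$ over representatives, and define

$$\kappa_z=\min_\mu\max_{u\in W_z}\sum_v\mu(v)d(u,v),\qquad t_z=\sum_{z'}d(z,z')e^{-d(z,z')},\qquad V=\max_z(\kappa_z+t_z).$$

**Lower bound.** By Markov's inequality, row $z'$ of $M^*$ gives $W_{z'}$ mass at least $1-\nu$. For $u\in W_z$ and $v\in W_{z'}$, privacy gives $M^*_{uv}\ge e^{-4\nu-d(z,z')}M^*_{z'v}$. If $z'\ne z$, then $d(u,v)/d(z,z')\in[1-8\nu,1+8\nu]$.

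Choose $u\in W_z$ with the largest expected distance to an output drawn from row $z$ conditioned on $W_z$. That expected distance is at least $\kappa_z$. Summing the loss at $u$ over all classes,

$$\mathrm{OPT}\ge(1-\nu)e^{-4\nu}(1-8\nu)(\kappa_z+t_z).$$

Thus $\mathrm{OPT}\ge(1-13\nu)V$.

**Construction.** In an $m\times m$ zero-sum game with payoffs in $[0,1]$, multiplicative weights deterministically finds a strategy within $\zeta$ of the value in $O(m^2\zeta^{-2}\log 2m)$ operations [Freund and Schapire, 1999]. The triangle inequality gives $\kappa_z\ge\operatorname{diam}(W_z)/2$. Taking $\zeta=\eta/20$, we find distributions $\mu_z$ of value at most $(1+\eta/10)\kappa_z$.

If there is only one class, output a sample from $\mu_z$ on every input. Otherwise let $D>1$ be the least distance between representatives, and put $\sigma=12\nu/D\le0.1$. For $u\in W_z$ and $v\in W_{z'}$, define

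$$M_{uv}=\frac{e^{-(1-\sigma)d(z,z')}}{Y_z}\,\mu_{z'}(v),\qquad Y_z=\sum_{z'}e^{-(1-\sigma)d(z,z')} .$$

Let $t'_z=\sum_{z'}d(z,z')e^{-(1-\sigma)d(z,z')}$. A term with $d(z,z')\le D\ell'$ exceeds the corresponding term of $t_z$ by a factor at most $e^{12\nu\ell'}\le1+\eta/10$. Since $xe^{-0.9x}\le e^{-x/2}$, the other terms total at most $ne^{-D\ell'/2}\le\eta e^{-D}/10$. Also $V\ge De^{-D}\ge e^{-D}$. Therefore

$$t'_z\le(1+\eta/10)t_z+\eta V/10\le2\nu,\qquad 1\le Y_z\le1+t'_z\le1+2\nu .$$

Rows in the same class are equal. For $u\in W_z$ and $s\in W_{z'}$ with $z\ne z'$, the rows differ entrywise by a factor whose logarithm is at most

$$(1-\sigma)d(z,z')+2\nu\le d(z,z')-10\nu\le d(u,s).$$

So $M$ is 1-private. The loss at $u\in W_z$ is at most

$$(1+\eta/10)\kappa_z+(1+8\nu)t'_z\le\frac{(1+8\nu)(1+\eta/5)}{1-13\nu}\,\mathrm{OPT}\le(1+\eta)\mathrm{OPT}.$$

The same bound holds in the one-class case, with $t'_z=0$. ∎

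### Proofs of Theorems 1 and 2

Let $L$ be the first target for which step 2 returns a system. Either $L=\theta$ or the previous target was rejected, so $L-\theta\le\mathrm{OPT}$. By (13), $L\le6\ell$, and only poly targets are tried. Propositions 2 and 3 give a 1-private $M$ with

$$\mathcal L(M)\le(1+\theta)L+5040\,\theta\ell^2\le L-\theta+5100\,\theta\ell^2=L-\theta+\xi .$$

This proves Theorem 2.

For Theorem 1, note that $1/\xi$ is polynomial in $\ell$ and $1/\eta$. If $\mathcal L(M)\ge\nu$, then $\mathrm{OPT}\ge\nu-\xi\ge\nu/2$. Hence $\xi\le\eta\,\mathrm{OPT}$ and $\mathcal L(M)\le(1+\eta)\mathrm{OPT}$. Otherwise $\mathrm{OPT}\le\mathcal L(M)<\nu$, and Proposition 4 applies. ∎

### Proof of Theorem 3

Let the parts be $I,J,V$ and the edge set be $\mathcal E$. Below, $i\in I$, $j\in J$ and $v\in V$. Add a point $o$. Let $d$ be the shortest-path metric of the following links:

- links of length $\ln2$ from $o$ to each point of $I\cup J$;
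- a link of length $\ln2$ for each edge $ij\in\mathcal E$;
- links of length $\ln4m$ from $o$ to each point of $V$.

Every distance is attained by a direct link or through $o$, so $d$ can be written down in $O(m^2)$ operations.

Give $o$ prior weight $\frac14$ and every other point weight $\frac1{4m}$. Set $c_{ov}=1$, and $c_{vw}=\frac12$ for all outputs $w\ne v$. Set $c_{iw}=\frac13$ unless $w\in V$ and $iw\in\mathcal E$. Set $c_{jv}=\frac13$ if $jv\in\mathcal E$. All other costs are 0.

Write $X=4mM$ and $x_v=X_{ov}$. Up to an additive constant, $48\mathcal L(M)$ equals

$$\Psi(M)=\frac1m\sum_v\big(6(1-M_{vv})+3x_v\big)-\frac1{m^2}\sum_{iv\in\mathcal E}X_{iv}+\frac1{m^2}\sum_{jv\in\mathcal E}X_{jv}.$$

For a 1-private $M$ we have $M_{vv}\le\min\{1,x_v\}$, so $6(1-M_{vv})+3x_v\ge3+3|x_v-1|$. The slacks $s_{iv}=2x_v-X_{iv}$ and $s_{jv}=X_{jv}-x_v/2$ are nonnegative. Put

$$b_v=\frac{\deg_J(v)/2-2\deg_I(v)}m\in[-2,2],\qquad\Psi_0=3+\frac1m\sum_vb_v.$$

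Summing slacks over the edges that meet $V$, we get

$$\Psi(M)\ge\Psi_0+\frac1m\sum_v|x_v-1|+\frac1{m^2}\sum_es_e.\tag{14}$$

Suppose the graph has no triangle, and consider the following mechanism. Set $X_{ov}=1$. Set $X_{iv}=2$ and $X_{jv}=\frac12$ on edges, and set both to 1 on non-edges. In these rows, put the remaining mass on the output $o$. This mass lies in $[\frac12,\frac78]$. Let row $v$ be row $o$ divided by $4m$, with the remaining mass added to the output $v$.

The privacy inequalities hold along every link, because a ratio of 4 across a link $ij$ would require a triangle. They therefore hold for all pairs. This mechanism has $\Psi\le\Psi_0+2/m$. By (14), any $M$ of loss at most $\mathrm{OPT}+\xi$ then satisfies

$$\frac1m\sum_v|x_v-1|+\frac1{m^2}\sum_es_e\le\zeta:=48\xi+\frac2m .$$

Mark an edge $iv$ if $X_{iv}\le\frac32$, and an edge $jv$ if $X_{jv}\ge\frac34$. A marked edge has $|x_v-1|>\frac18$ or slack at least $\frac18$. So a triangle-free graph has at most $16\zeta m^2$ marked edges. In any graph, every triangle $ijv$ contains a marked edge, since privacy forces $X_{iv}\le2X_{jv}$.

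If more than $16\zeta m^2$ edges are marked, report that a triangle exists. Otherwise test each marked edge against all $m$ possible third vertices. This takes $O(m^2+\xi m^3)$ operations. ∎
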